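\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\idot}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\def\sP{\mathbb{P}}\def\sR{\mathbb{R}}
\def\va{\bm{a}}\def\vb{\bm{b}}\def\vr{\bm{r}}\def\vu{\bm{u}}
\def\vv{\bm{v}}\def\vw{\bm{w}}\def\vx{\bm{x}}\def\vz{\bm{z}}\def\mW{\bm{W}}
\def\gH{\mathcal{H}}\def\gX{\mathcal{X}}\def\gS{\mathcal{S}}\def\gN{\mathcal{N}}
\def\oW{\mathsf{W}}\def\oT{\mathsf{T}}

\title{Adversarial Noises of All Inputs Are Linearly Separable\\ Exactly up to Width $2d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

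\begin{document}
\maketitle

\begin{abstract}
The one-step adversarial noises of a random two-layer ReLU network are known to be linearly separable on a dataset of subexponential size that is fixed in advance. We ask whether one linear classifier can separate the noises of \emph{all} inputs, and we find a sharp threshold in the width $m$ relative to the input dimension $d$. If $m/d$ tends to a limit below $2$, such a classifier exists with high probability. If the limit exceeds $2$, including the case $m/d\to\infty$, the convex hull of the input gradients contains a ball of constant radius around the origin, and every linear classifier fails on some set of $d+1$ inputs. Thus a random ReLU network is monotone along some direction below width $2d$, and along none above it. The first half follows from Wendel's theorem. The second must defeat classifiers that depend arbitrarily on the weights. We prove it by a separation argument in the Hilbert space of limits of message passing iterations.
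\end{abstract}

\section{Introduction}

A small change of the input can reverse the prediction of a neural network. The simplest way to find such a change is to take one gradient step on the loss \citep{goodfellow},
\begin{equation}\label{eq:noise}
\vx^{adv}=\vx+\eta_0\,\vr(\vx,y),\qquad \vr(\vx,y)=\nabla_{\vx}\,\ell(yf(\vx)).
\end{equation}
Zhang, Yu, Lu and He \citep{zhang} discovered that the noises $\vr(\vx_i,y_i)$ of different examples, labelled by $y_i$, are linearly separable. For a random two-layer ReLU network of width $m$ on $\sR^d$, they proved this for any $n$ fixed inputs, with failure probability $O(ne^{-c\min(m,d)})$.

Their classifier is computed from the weights alone, and the data enter the proof only through a union bound. This suggests that separability might be a property of the network, with no dataset involved. We therefore ask
\begin{center}
\emph{``When does one linear classifier separate the adversarial noises of all inputs?''}
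\end{center}

One might expect width to help, since it improves concentration. We show that it does the opposite, and that the transition occurs at $m=2d$.

The input gradient is a sum of one vector for each active neuron. When $m<2d$, these $m$ vectors lie in an open halfspace, and so do all their nonempty sums. When $m>2d$, every classifier gets some neuron wrong. That alone proves nothing, because at such widths no input activates a single neuron, and the wrong neurons could always be outweighed by the others. Our main result is that they are not. It holds at every ratio above $2$, even though the classifier may be chosen after seeing the weights.

Our contributions are the following.
\begin{itemize}
\item We prove that $m=2d$ is the sharp threshold for separating the noises of all inputs, and for the existence of a direction along which the network is monotone.
\item Above the threshold, we show that every classifier fails by a constant margin. When $m/d\to\infty$, this margin is asymptotically at least $(\sqrt\pi-1)/2$, on a scale where a typical gradient has norm $1/\sqrt2$.
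\item We give a duality argument that turns message passing constructions, which handle one objective at a time, into a statement about all classifiers at once.
\end{itemize}

\subsection{Related work}
The closest result is that of \citep{zhang}. Gradient attacks on random networks are analyzed in \citep{daniely,bubeck,bartlett,montanariwu}, for an input that is independent of the weights. Adversarial directions shared by many inputs were observed in \citep{moosavi}. They are studied in \citep{dohmatob} for a fraction of the inputs, and in \citep{charles} for restricted networks, such as those with nonnegative output weights. We know of no earlier result that decides whether the noises of all inputs of a random network can be separated at any ratio $m/d>2$.

The number $2d$ is the classical capacity of a halfspace \citep{wendel,cover}. Other properties involving all inputs of a ReLU layer have much less explicit thresholds. For injectivity the threshold is given by a Parisi formula and is numerically near $6.698d$ \citep{maillard,xie}.

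Our tools come from message passing and spin glasses. We use state evolution \citep{bolthausen,bayati} in the general form of Yang \citep{yang}. Lemmas~\ref{lem:fixed} and~\ref{lem:brownian} adapt the two stages of incremental message passing \citep{montanari,elalaoui,montanarizhou}; see also \citep{hss}. Those works optimize a given objective, whereas ours is chosen by an adversary who sees the weights. The new ingredients are the duality and parity arguments that handle this adversary, and explicit controls that cover every ratio above $2$. For $m/d\to\infty$ we use Subag's Hessian ascent \citep{subag}. Superexponential lower tails of the kind needed there also appear in \citep{huangsellke}.

\section{Problem Setup and Notations}

We use the model of \citep{zhang},
\[
f(\vx)=\va^\top\sigma(\mW\vx),\qquad \sigma(z)=\max(z,0).
\]
The entries of $\mW\in\sR^{m\times d}$ are $\gN(0,1/d)$, those of $\va\in\sR^m$ are $\gN(0,1/m)$, and all are independent. The rows of $\mW$ are $\vw_1,\dots,\vw_m$. An input is \emph{regular} if no coordinate of $\mW\vx$ vanishes. We only evaluate gradients at regular inputs, where
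\[
\nabla f(\vx)=\sum_{i=1}^m a_i\vw_i\,\mathbf 1\{\idot{\vw_i,\vx}>0\}.
\]
Labels are $y=\pm1$, and the loss is $\ell(z)=\log(1+e^{-z})$. By (\ref{eq:noise}), $y\vr(\vx,y)$ is a negative multiple of $\nabla f(\vx)$.

\begin{definition}[Globally separable]
The noises of $f$ are globally separable if there is a $\vv$ such that $\idot{\vv,y\vr(\vx,y)}>0$ for every regular $\vx$ and every $y$ with $\vr(\vx,y)\ne0$.
\end{definition}

We exclude zero noises because a narrow network has inputs at which every neuron is off. Let $K$ be the convex hull of the finitely many gradients, and put $\vb=\mW^\top\va$. The support function of $K$ is
\begin{equation}\label{eq:support}
h(\vv)=\tfrac12\idot{\vv,\vb}+\tfrac12\Gamma(\vv),\qquad
\Gamma(\vv)=\max_{\vx\text{ regular}}\sum_i a_i\idot{\vw_i,\vv}\sgn\idot{\vw_i,\vx}.
\end{equation}
The symmetry $\vx\mapsto-\vx$ shows that $\Gamma$ is a seminorm.

\textbf{Notations.} ``With high probability'' means with probability tending to one as $d\to\infty$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $z_+=\max(z,0)$, and $\odot$ for the coordinatewise product. The norm $\norm\cdot$ is Euclidean for vectors and $L^2$ for random variables, and $\norm\cdot_2$ is the spectral norm.

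\section{Provable Threshold for Linear Separability of Adversarial Noises}

We state the threshold and its consequences first. We then prove inseparability when $m$ is proportional to $d$, and finally when $m$ is much larger.

\begin{theorem}\label{thm:main}
Let $d\to\infty$ and $m/d\to\alpha\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $\alpha<2$, the noises are globally separable with high probability.
\item[(ii)] If $\alpha>2$, there is a constant $c(\alpha)>0$ such that, with high probability, $K$ contains the ball of radius $c(\alpha)$ around the origin. In particular, the noises are not globally separable. For $\alpha=\infty$, any constant below $(\sqrt\pi-1)/2$ can be used.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
The vectors $a_i\vw_i$ are independent, symmetric, and almost surely in general position. By Wendel's theorem \citep{wendel}, they lie in an open halfspace with probability $2^{1-m}\sum_{k<d}\binom{m-1}{k}$, which tends to one. Choose $\vv$ with $\idot{\vv,a_i\vw_i}<0$ for all $i$. Then $\idot{\vv,\nabla f(\vx)}<0$ whenever some neuron is active.
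\end{proof}

\begin{corollary}
The following hold with high probability. If $\alpha<2$, there is a direction along which $f$ is nondecreasing on all of $\sR^d$. If $\alpha>2$, there is no such direction, and there are at most $d+1$ regular inputs whose noises are nonzero and not linearly separable, whatever their labels.
\end{corollary}

\begin{proof}
Since $f$ is continuous and piecewise linear, it is nondecreasing along $\vu\neq0$ exactly when $\idot{\vu,\nabla f(\vx)}\ge0$ at all regular inputs. For $\alpha<2$ take $\vu=-\vv$. For $\alpha>2$ no such $\vu$ exists, so the origin lies in the convex hull of the nonzero gradients. Carath\'eodory's theorem selects at most $d+1$ of them.
\end{proof}

\begin{remark}
These inputs depend on the weights, so there is no conflict with \citep{zhang}. Also, by passing to subsequences, the conclusions about separability and monotonicity hold whenever $\limsup m/d<2$ or $\liminf m/d>2$.
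\end{remark}

\subsection{Inseparability at Proportional Width}

Fix $\alpha\in(2,\infty)$. We will show that $K$ comes arbitrarily close to a fixed negative multiple of $\vb$. As $K$ also contains a ball around $\vb/2$, convexity then gives a ball around the origin. The lemmas of this subsection are proved in Appendix~\ref{app}.

\textbf{Limits of iterations.} Start from $\sqrt m\,\va$ and countably many independent \emph{auxiliary} standard Gaussian vectors in each of $\sR^m$ and $\sR^d$. A \emph{program vector} is obtained from these by a finite sequence of operations that does not depend on $d$. An operation either multiplies an earlier vector by $\mW$ or $\mW^\top$, or applies a smooth function with polynomially bounded gradient coordinatewise to earlier vectors of equal length.

\begin{lemma}[Theorem 2.10 and Appendix F in \citep{yang}, in operator form]\label{lem:se}
Each program vector has an associated random variable, called its limit. Limits of vectors of the same length are defined on a common probability space and commute with coordinatewise functions. The average coordinate of a program vector converges in probability to the mean of its limit.

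Let $\gH$ and $\gX$ be the $L^2$ spaces of the $\sigma$-fields generated by the limits of vectors in $\sR^m$ and $\sR^d$. There are linear isometries $I:\gX\to\gH$ and $J:\gH\to\gX$. The range of each is a centered Gaussian family, independent of the limits of the starting vectors. If $\vx$ and $\vu$ have limits $X$ and $U$, then $\mW\vx$ and $\alpha^{-1/2}\mW^\top\vu$ have limits
\begin{equation}\label{eq:ops}
\oW X=IX+\alpha^{-1/2}J^*X,\qquad \oT U=JU+\sqrt\alpha\,I^*U .
\end{equation}
\end{lemma}

Let $A\sim\gN(0,1)$ be the limit of $\sqrt m\,\va$. Replacing $\va$ by $-\va$ in every program induces an isometric involution of $\gH$ and of $\gX$. It commutes with $I$, $J$, their adjoints, and measurable functions (Appendix~\ref{app:se}). Call a variable \emph{even} if the involution fixes it, and \emph{odd} if it changes its sign. Thus $A$ is odd, auxiliary variables are even, and even variables are orthogonal to odd ones.

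Inputs will be even and classifiers will be odd. Let $\gS\subset\gH$ be the closed convex hull of the activation patterns
\[
\sgn(\oW X),\qquad X\in\gX\text{ even},\quad \sP(\oW X=0)=0 .
\]
Its elements are even and bounded by $1$. Given an odd unit vector $Y\in\gX$, put
\[
g=\sgn(A)\,IY,\qquad \omega=(|A|,g).
\]
Then $\omega$ is even, and $g$ is standard normal and independent of $|A|$. For even $X$, the Gaussian variables $IX$ and $IY$ are orthogonal. Consequently
\begin{equation}\label{eq:indep}
\omega,\ \text{ the auxiliary variables in $\gH$, \ and }\ \{IX:X\text{ even}\}\ \text{ are mutually independent.}
\end{equation}

\textbf{Two ways to steer the activations.} We want a neuron to have a prescribed mean sign $p\in[-1,1]$ that depends on $\omega$. Let $p_0=2\Phi(1)-1$, and define the cost
\[
C(p)=\frac{p^2}{2}+\Delta(p),\qquad
\Delta(p)=\begin{cases}0.0282\,p^2,&|p|<p_0,\\ \frac12(|p|-p_0)(1-|p|),&p_0\le|p|\le1.\end{cases}
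\]
The value $C(\pm1)=1/2$ corresponds to the capacity $2d$. Let $\xi,\xi'$ be uniform on $[0,1]$, independent of each other and of $\omega$. For $p=p(\omega,\xi)$, write $p'=p(\omega,\xi')$ and $\bar p=\E[p\mid\omega]$.

\begin{lemma}\label{lem:fixed}
If $p=p(\omega,\xi)\in[-1,1]$ and $\alpha\,\E C(p)<1$, there is an $S\in\gS$ with
\[
\E[S\mid\omega]=\bar p,\qquad \E[S^2\mid\omega]\le1-\E\big[|p-p'|\mid\omega\big].
\]
\end{lemma}

The second construction costs about twice as much, but leaves no conditional variance.

\begin{lemma}\label{lem:brownian}
If $p=p(\omega)\in(-1,1)$ and $\alpha\,\E p^2<1$, then $p\in\gS$.
\end{lemma}

We will mix the two. For $\tau>0$, set
\begin{equation}\label{eq:p}
s=\tau|A|,\qquad \rho=sg-s^2\xi,\qquad p=\max(-1,\min(1,\rho)).
\end{equation}
With $\nu=\sqrt2-1$, define the cost $L(\tau)=\E C(p)$ and the payoff
\[
Q_\varepsilon(\tau)=\E\Big[sg\bar p-\frac{s^2}{4}\Big\{(1+\varepsilon\nu+\bar p)^2+(1-\varepsilon)^2\big(1-|p-p'|-\bar p^2\big)\Big\}\Big].
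\]
Neither depends on $Y$ or $\alpha$. The next lemma says that the payoff exceeds the cost at every scale.

\begin{lemma}\label{lem:scalar}
We have $Q_{1/5}(\tau)>L(\tau)$ for $0<\tau\le1/3$, and $Q_0(\tau)>L(\tau)$ for $\tau\ge1/3$.
\end{lemma}

The last ingredient is the ball around $\vb/2$.

\begin{lemma}\label{lem:ball}
There is a $\gamma=\gamma(\alpha)>0$ such that $\min_{\norm\vv=1}\Gamma(\vv)\ge\gamma$ with high probability.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $\alpha<\infty$]
\emph{Step 1: choice of scale.} The functions $L$ and $Q_\varepsilon$ are continuous by dominated convergence, since $\rho$ has no atoms. Moreover $L(0+)=0$ and $L(\infty)=1/2>1/\alpha$. This is where we use $\alpha>2$. Apply Lemma~\ref{lem:scalar} at the smallest solution of $L(\tau)=1/\alpha$, and then decrease $\tau$ slightly. We obtain $\tau$ and $\varepsilon\in\{0,1/5\}$ with
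\begin{equation}\label{eq:window}
L(\tau)<1/\alpha<Q_\varepsilon(\tau).
\end{equation}

\emph{Step 2: defeating one classifier.} Fix an odd unit vector $Y$, and take $p$ from (\ref{eq:p}). Let $S_1\in\gS$ be given by Lemma~\ref{lem:fixed}. Since $\E\bar p^2/2\le L(\tau)$, Lemma~\ref{lem:brownian} gives $S_2=\bar p/\sqrt2\in\gS$. Define
\[
S=\frac{(1-\varepsilon)S_1+\sqrt2\,\varepsilon S_2}{1+\varepsilon\nu}\in\gS,\qquad U=\frac{A(1+S)}2,\qquad k=\tau(1+\varepsilon\nu),
\]
and let
\[
u=k\sgn(A)U=\frac s2\big[1+\varepsilon\nu+\bar p+(1-\varepsilon)(S_1-\bar p)\big].
\]
Conditioning on $\omega$ gives $2\E[gu]-\norm u^2\ge Q_\varepsilon(\tau)$. By (\ref{eq:ops}) and $|\idot{JU,Y}|\le\norm U$,
\[
k\idot{\oT U,Y}\ \ge\ \sqrt\alpha\,\E[gu]-\norm u\ \ge\ \frac{\sqrt\alpha}{2}\big(Q_\varepsilon(\tau)+\norm u^2\big)-\norm u\ \ge\ \frac{\sqrt\alpha}2\Big(Q_\varepsilon(\tau)-\frac1\alpha\Big).
\]
By (\ref{eq:window}), $\idot{\oT U,Y}\ge\eta$ for a constant $\eta>0$ that does not depend on $Y$.

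\emph{Step 3: duality.} The closure of $\{\oT(A(1+S)/2):S\in\gS\}$ is a closed convex subset of the odd subspace of $\gX$. By Step 2, its support function is at least $\eta$ on the unit sphere of that subspace. By the Hahn--Banach theorem, it contains every odd vector of norm at most $\eta$. Now $I^*A=0$ by independence, so $\oT A=JA$ is an odd unit vector. Hence for every $\delta>0$ there are finitely many $X_j$ with $\sP(\oW X_j=0)=0$, and convex weights $\pi_j$, such that
\begin{equation}\label{eq:combo}
\Big\|\sum_j\pi_j\oT\big(A\,\mathbf 1\{\oW X_j>0\}\big)+\eta\,\oT A\Big\|<\delta .
\end{equation}

\emph{Step 4: return to finite dimension.} Let $\chi$ be a smooth nondecreasing function that agrees with $\mathbf 1_{(0,\infty)}$ outside $[-\kappa,\kappa]$. Let $\psi$ be smooth with $\mathbf 1_{[-\kappa,\kappa]}\le\psi\le\mathbf 1_{[-2\kappa,2\kappa]}$. For small $\kappa$, inequality (\ref{eq:combo}) holds with $\chi(\oW X_j)$ in place of the indicator, and $\E[A^2\psi(\oW X_j)]<\delta^2$.

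These strict inequalities survive small $L^2$ perturbations of the $X_j$. Limits of program vectors are dense in $\gX$, so we may assume that $X_j$ is the limit of a program vector $\vx_j$. By Lemma~\ref{lem:se}, with high probability,
\[
\Big\|\sum_j\pi_j\mW^\top\big(\va\odot\chi(\mW\vx_j)\big)+\eta\vb\Big\|<\delta,\qquad
\sum_i a_i^2\,\psi(\idot{\vw_i,\vx_j})<\delta^2\quad\text{for all }j,
\]
and also $\norm\mW_2\le2+\sqrt\alpha$. Move each $\vx_j$ to a regular input without changing the sign of any nonzero coordinate of $\mW\vx_j$. The gradient there is within $(2+\sqrt\alpha)\delta$ of $\mW^\top(\va\odot\chi(\mW\vx_j))$. Thus $-\eta\vb$ is within $(3+\sqrt\alpha)\delta$ of $K$.

Together with (\ref{eq:support}) and Lemma~\ref{lem:ball}, this gives, for all unit vectors $\vv$ simultaneously,
\[
h(\vv)\ge-\eta\idot{\vv,\vb}-(3+\sqrt\alpha)\delta,\qquad h(\vv)\ge\tfrac12\idot{\vv,\vb}+\tfrac12\gamma .
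\]
Adding $2\eta$ times the second inequality to the first yields $(1+2\eta)h(\vv)\ge\eta\gamma-(3+\sqrt\alpha)\delta$. For small $\delta$, the claim follows with $c(\alpha)=\eta\gamma/(2+4\eta)$.
\end{proof}

\subsection{Inseparability at Large Width}

Lemma~\ref{lem:se} does not cover $m/d\to\infty$. In that regime we compare the two terms of (\ref{eq:support}) directly.

\begin{lemma}\label{lem:wide}
If $d\to\infty$ and $m/d\to\infty$, then for every $\epsilon>0$, with high probability, $\min_{\norm\vv=1}\Gamma(\vv)\ge\sqrt\pi-\epsilon$.
\end{lemma}

The proof is in Appendix~\ref{app:wide}. For fixed $\vv$, it compares the sum in (\ref{eq:support}) with a spherical spin glass. The resulting lower bound fails with superexponentially small probability, which allows a union bound over $\vv$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $\alpha=\infty$]
Given $\va$, the coordinates of $\vb$ are independent $\gN(0,\norm\va^2/d)$. Hence $\norm\vb\to1$ in probability. By (\ref{eq:support}) and Lemma~\ref{lem:wide}, with high probability $h(\vv)\ge(\sqrt\pi-1)/2-\epsilon$ for all unit $\vv$.
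\end{proof}

\begin{remark}
For leaky ReLU with slope $\beta\in[0,1)$, the support function is $\frac{1+\beta}2\idot{\vv,\vb}+\frac{1-\beta}2\Gamma(\vv)$. So when $m/d\to\infty$, global separability also fails for every $\beta<(\sqrt\pi-1)/(\sqrt\pi+1)=0.278\ldots$
\end{remark}

\section{Discussion and Conclusion}

Below width $2d$, one classifier separates the adversarial noises of a random two-layer ReLU network on every dataset. Above that width, the separability found in \citep{zhang} relies on the data not being adapted to the weights, and no further increase in width removes this requirement.

Our result is asymptotic and concerns two-layer networks without biases at initialization. It does not describe the critical window $m=(2+o(1))d$, and we do not claim that the radii in Theorem~\ref{thm:main} are optimal. It would be interesting to determine the full phase diagram in the width and the leaky slope, and to learn whether training can create a monotone direction.

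\appendix
\section{Proofs of the Lemmas for Theorem~\ref{thm:main}}\label{app}

\subsection{The Operator Form of State Evolution}\label{app:se}

We explain how Lemma~\ref{lem:se} restates \citep{yang}. The limit of a vector is defined there recursively from the program that generates it. Any finitely many programs can be merged, so Kolmogorov's extension theorem puts all limits of a given length on one space.

The limit of a product is defined as $\hat Z+\dot Z$. The variables $\hat Z$ are centered, jointly Gaussian, and independent of the starting variables. In our scaling,
\[
\E\hat Z^{\mW\vx}\hat Z^{\mW\vx'}=\E XX',\qquad \E\hat Z^{\mW^\top\vu}\hat Z^{\mW^\top\vu'}=\alpha\,\E UU',
\]
and the correction terms are the following sums over earlier products:
\[
\dot Z^{\mW\vx}=\sum_jU_j\,\E\frac{\partial X}{\partial\hat Z^{\mW^\top\vu_j}},\qquad
\dot Z^{\mW^\top\vu}=\alpha\sum_jX_j\,\E\frac{\partial U}{\partial\hat Z^{\mW\vx_j}} .
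\]
Set $IX=\hat Z^{\mW\vx}$ and $JU=\alpha^{-1/2}\hat Z^{\mW^\top\vu}$. These maps preserve inner products on dense subspaces, so they extend to linear isometries. Gaussian integration by parts gives, for all limits $U'$ and $X'$,
\[
\idot{X,JU'}=\sqrt\alpha\,\idot{\dot Z^{\mW\vx},U'},\qquad \alpha\idot{U,IX'}=\idot{\dot Z^{\mW^\top\vu},X'}.
\]
This is (\ref{eq:ops}).

For a program vector $\vz$, let $\vz^\dagger$ be the output of the same program started from $-\va$. The recursion is unchanged by $A\mapsto-A$, so the limits of the vectors $\vz^\dagger$ have the same joint law as those of the vectors $\vz$. The map between them therefore extends to an isometric involution that commutes with measurable functions. The coefficients in the correction terms are the same for both programs, so the involution commutes with $I$ and $J$. It is self-adjoint, so it also commutes with $I^*$ and $J^*$.

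\subsection{Proof of Lemma~\ref{lem:fixed}}
\begin{proof}
\emph{A fixed point.} Let $F$ be a $1$-Lipschitz function chosen measurably from $\omega$ and auxiliary variables. Let $B$ be an independent standard normal variable, and suppose that
\begin{equation}\label{eq:budget}
\alpha\,\E F(B)^2<1,\qquad\alpha\,\E F'(B)^2<1 .
\end{equation}
Take an auxiliary variable $N\in\gX$, so that $J^*N=0$. By (\ref{eq:indep}), the map
\[
X\longmapsto\sqrt\alpha\,J\big(F(IX)\big)+\big(1-\alpha\E F(B)^2\big)^{1/2}N
\]
sends even unit vectors to even unit vectors. Condition on $F$, expand it in Hermite polynomials, and use $1-q^k\le k(1-q)$ with $q=\idot{X,X'}$. This gives
\[
\norm{F(IX)-F(IX')}^2\le\E F'(B)^2\,\norm{X-X'}^2 .
\]
The map is thus a contraction of a complete metric space. Its fixed point satisfies $J^*X=\sqrt\alpha F(IX)$, and hence
\begin{equation}\label{eq:fp}
\oW X=B+F(B),\qquad B=IX .
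\end{equation}

\emph{Choice of $F$.} For $0\le p\le p_0$, write $p=2\Phi(\lambda)-1$ with $\lambda\in[0,1]$, and take $F(b)=\lambda e^{-|b+\lambda|}$. With $z=b+\lambda$, we have $b+F(b)=z-\lambda(1-e^{-|z|})$, which has the sign of $z$. So $\E\sgn(B+F(B))=p$.

Let $R(z)=\int_0^\infty e^{-zx-x^2/2}dx=\Phi(-z)/\phi(z)$. Then
\[
\E F(B)^2=\E F'(B)^2=\lambda^2\phi(\lambda)\,[R(2-\lambda)+R(2+\lambda)] .
\]
To five decimals, $R(1)=0.65568$, $R(2)=0.42137$ and $R(3)=0.30459$. The bracket is a power series in $\lambda^2$ with positive coefficients, and $R(1)+R(3)<\frac76\cdot2R(2)$. By convexity in $\lambda^2$, it is at most $2R(2)(1+\lambda^2/6)\le2R(2)e^{\lambda^2/6}$. Jensen's inequality gives $p\ge2\phi(0)\lambda e^{-\lambda^2/6}$. Therefore
\[
\E F(B)^2\le\frac{R(2)}{2\phi(0)}\,p^2\le0.5282\,p^2 .
\]
At $\lambda=1$ we have the better bound $\phi(1)[R(1)+R(3)]<0.2324<0.2330<p_0^2/2$.

For $p=1$, take $F(b)=(-b)_++\kappa$ with $\kappa>0$ small. Then $b+F(b)>0$, $\E F'(B)^2=1/2$, and $\E F(B)^2=1/2+O(\kappa)$. For $p_0\le p\le1$, use an auxiliary variable to choose the function for $p_0$ with probability $(1-p)/(1-p_0)$, and the function for $1$ otherwise. On this interval $C$ is exactly the chord of $p^2/2$. For negative $p$, use $b\mapsto-F(-b)$.

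In all cases $B+F(B)\neq0$ almost surely, its mean sign is $p$, and both $\E F(B)^2$ and $\E F'(B)^2$ are at most $C(p)+O(\kappa)$. So (\ref{eq:budget}) holds for small $\kappa$.

\emph{Averaging.} Apply this construction to $p_k=p(\omega,\xi_k)$ for $k\ge1$, with separate auxiliary variables for each $k$. Let $S_k\in\gS$ be the sign of (\ref{eq:fp}). By (\ref{eq:indep}), $\E[S_k\mid\omega,\xi_1,\xi_2,\dots]=p_k$. Since $S_kS_l=1-|S_k-S_l|$, Jensen's inequality gives
\[
\E[S_kS_l\mid\omega]\le1-\E[|p-p'|\mid\omega]\qquad(k\ne l).
\]
The average of $S_1,\dots,S_n$ therefore satisfies the lemma up to an error of $2/n$ in the second moment. Let $S$ be a weak limit point of these averages. Closed convex sets are weakly closed, so $S\in\gS$ and $S$ satisfies both conclusions.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:brownian}}
\begin{proof}
Since $\gS$ is closed, we may assume that $p$ takes finitely many values. For a Brownian motion $B$ independent of $\omega$, consider
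\[
dZ_t=(1-p\sgn Z_t)\,dB_t,\qquad Z_0=0,
\]
with $\sgn0=1$. The coefficient has bounded variation and is bounded away from zero, so there is a unique strong solution \citep{nakao}. Given $\omega$, it is an oscillating Brownian motion with volatilities $\sigma_\pm=1\mp p$. By \citep{keilson}, $Z_1$ has a density and is positive with probability $\sigma_-/(\sigma_++\sigma_-)$. Thus $\E[\sgn Z_1\mid\omega]=p$. The process $D_t=Z_t-B_t$ is a martingale with $\E D_t^2=t\,\E p^2$.

Fix $\delta>0$. In the closed span of the auxiliary variables of $\gX$, choose mutually orthogonal curves $N^1_t,N^2_t,\dots$ with orthogonal increments and
\[
\norm{N^k_t}^2=t-\alpha\,\E p^2\,(t-\delta)_+ .
\]
This is possible because the right side is increasing. Successively on $[0,\delta],[\delta,2\delta],\dots$, define
\[
X^k_t=N^k_t+\sqrt\alpha\,JD^k_{(t-\delta)_+},\qquad B^k_t=IX^k_t,
\]
where $Z^k$ and $D^k$ are driven by $B^k$.

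To justify the definition, suppose that on $[0,j\delta]$ the $B^k$ are even, and are Brownian motions independent of each other and of $\omega$. On that interval the $D^k$ are even, and $\E D^k_sD^l_t=\mathbf 1\{k=l\}\min(s,t)\,\E p^2$. It follows that on $[0,(j+1)\delta]$ the $X^k$ are even, and $\idot{X^k_s,X^l_t}=\mathbf 1\{k=l\}\min(s,t)$. By (\ref{eq:indep}), continuous versions of the $B^k$ satisfy the hypothesis on this longer interval.

By (\ref{eq:ops}),
\[
\oW X^k_{1+\delta}=B^k_{1+\delta}+D^k_1=Z^k_1+(B^k_{1+\delta}-B^k_1).
\]
These variables have no atoms, and are independent and identically distributed given $\omega$. The averages of their signs converge in $L^2$ to their conditional mean, which therefore belongs to $\gS$. As $\delta\to0$, this mean converges to $p$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scalar}}
\begin{proof}
In Steps 1--3 we condition on $s$ and put $t=s^2$. Let $q_\varepsilon(t)$ and $l(t)$ be the conditional versions of $Q_\varepsilon$ and $L$.

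\emph{Step 1: the payoff exceeds the quadratic cost.} Since $p$ is nonincreasing in $\xi$,
\[
2\E p-\E|p-p'|=2\E\min(p,p')=4\E[\xi p].
\]
Hence $q_0=\E[\rho p]-t/2$. Using $\E\rho^2=t+t^2/3$, we obtain
\[
q_0-\tfrac12\E p^2=\tfrac16t^2-\tfrac12\E(|\rho|-1)_+^2 .
\]
Let $G(\mu)=\E(g+\mu)_+^3$. Integration over $\xi$ gives
\[
\E(|\rho|-1)_+^2=\tfrac s3\,[G(s-1/s)-G(-s-1/s)].
\]
Thus $q_0-\frac12\E p^2\ge\frac s6M$, where $M=s^3-G(s-1/s)$.

We bound $M$ by a maximum principle. Regard it as a function of $\mu=s-1/s\in\sR$, and put $w=s+1/s=\sqrt{\mu^2+4}$. Then $s^3=\frac12(\mu^3+3\mu)+\frac12(w^3-3w)$. The operator $\mathcal L=\partial_\mu^2+\mu\partial_\mu-3$ annihilates both $G$ and $\mu^3+3\mu$, and
\[
\mathcal Lw^k=(k-3)w^k+k(k-5)w^{k-2}-4k(k-2)w^{k-4}.
\]
It follows that $\mathcal LM=-6w^{-3}$. Since $w^2\ge4$,
\[
\mathcal L\big(M-w^{-3}-2w^{-5}\big)=-8w^{-9}(w^4+5w^2-35)<0 .
\]
The identity $G(\mu)-G(-\mu)=\mu^3+3\mu$ shows that $M$ is even in $\mu$, and clearly $M\to0$ as $\mu\to-\infty$. So $M-w^{-3}-2w^{-5}$ vanishes at both infinities. At a negative minimum its image under $\mathcal L$ would be positive. Hence it is nonnegative, and
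\begin{equation}\label{eq:surplus}
q_0-\tfrac12\E p^2\ \ge\ \frac{t^2(1+4t+t^2)}{6(1+t)^5}\ \ge\ \frac{t^2}{6}e^{-7t/4}.
\end{equation}
For the last inequality, expanding the exponential gives
\[
(1+4t+t^2)e^{7t/4}-(1+t)^5\ge t\,(0.75-0.47t-1.24t^2+0.49t^3+1.59t^4).
\]
The right side is nonnegative because $0.47t\le0.5+0.49t^3$ and $1.24t^2\le0.25+1.59t^4$.

\emph{Step 2: the excess cost.} For $|x|\le1$ we have
\[
\Delta(x)\,\frac{\sinh x}{x}\le0.0305\,x^2 .
\]
For $|x|<p_0$, this follows from $\sinh(p_0)/p_0<1.08$. For $|x|\ge p_0$, it follows from $\Delta(x)/x^2\le(1-p_0)^2/(8p_0)<0.019$ and $\sinh1<1.2$.

The density of $\rho$ at $x$ is $s^{-1}\phi(x/s)\int_0^1e^{-x\xi-t\xi^2/2}d\xi$. Its even part is at most $s^{-1}\phi(x/s)\sinh(x)/x$. Since $\Delta(\pm1)=0$ and $|z|\phi(z)\le\phi(1)<1/4$,
\[
\E\Delta(p)\le0.0305\int_{-1}^1x^2s^{-1}\phi(x/s)\,dx\le0.0305\min(t,1/4).
\]
With (\ref{eq:surplus}), this gives
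\begin{equation}\label{eq:Lambda}
q_0(t)-l(t)\ge\Lambda(t):=\tfrac16t^2e^{-7t/4}-0.0305\min(t,1/4).
\end{equation}
The density of $\rho$ is also at most $1/t$, so $\E\Delta(p)\le0.021/t$. For $t\ge2$, the middle term of (\ref{eq:surplus}) is at least $(2/3)^3/(6t)>0.049/t$. Therefore
\begin{equation}\label{eq:large}
q_0(t)-l(t)\ge0\qquad(t\ge2).
\end{equation}

\emph{Step 3: the gain from mixing.} Let $\varphi(x)=0.36x^2+0.4\nu x$. From the definition,
\[
q_{1/5}-q_0=\tfrac t4\big[0.36-0.4\nu-0.04\nu^2-0.36\,\E|p-p'|-\E\varphi(\bar p)\big].
\]
We have $\E|p-p'|\le t\,\E|\xi-\xi'|=t/3$. As $\varphi$ is convex with its minimum in $(-1,1)$,
\[
\E\varphi(\bar p)\le\E\varphi(p)\le\E\varphi(\rho)=0.36(t+t^2/3)-0.2\nu t .
\]
Consequently
\begin{equation}\label{eq:gain}
q_{1/5}-q_0\ge0.0468\,t-0.1\,t^2-0.03\,t^3 .
\end{equation}

\emph{Step 4: small $\tau$.} We now average over $t=\tau^2A^2$. Its first three moments are $\tau^2$, $3\tau^4$ and $15\tau^6$, and
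\[
\E[t^2e^{-7t/4}]=3\tau^4(1+7\tau^2/2)^{-5/2}.
\]
For $\tau\le1/3$, the last factor is at least $0.72^{5/2}>0.4398$. By (\ref{eq:Lambda}) and (\ref{eq:gain}),
\[
Q_{1/5}(\tau)-L(\tau)\ge\tau^2\,(0.0163-0.0801\tau^2-0.45\tau^4)\ge0.0018\,\tau^2 .
\]

\emph{Step 5: large $\tau$.} We have $\E\min(A^2,9/4)=1-3\phi(3/2)+\frac52\Phi(-3/2)<0.7785$. So at $\tau=1/3$,
\[
9\,\E\Lambda(t)>0.4398/18-0.0305\cdot0.7785>0.0006 .
\]
The function $\Lambda$ is negative on $(0,1/4]$, where $\frac16te^{-7t/4}<0.027$. On $[1/4,2]$ it is unimodal, and $\Lambda(2)>0$. Let $\tilde\Lambda$ equal $\Lambda$ on $(0,2]$ and $\Lambda_+$ on $(2,\infty)$. Then $q_0-l\ge\tilde\Lambda\ge\Lambda$ by (\ref{eq:Lambda}) and (\ref{eq:large}). Moreover, there is a $t_1$ such that $\tilde\Lambda\le0$ before $t_1$ and $\tilde\Lambda\ge0$ after it.

For $\tau\ge1/3$, the density ratio $\varrho(t)$ of $\tau^2A^2$ with respect to $A^2/9$ is nondecreasing. Hence $\tilde\Lambda\varrho\ge\varrho(t_1)\tilde\Lambda$, and
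\[
Q_0(\tau)-L(\tau)\ge\varrho(t_1)\,\E\tilde\Lambda(A^2/9)>0 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ball}}
\begin{proof}
Let $c_i=a_i\idot{\vw_i,\vv}$, and let $T$ index the $d-1$ largest values of $|c_i|$. By general position, there is an $\vx_0$ orthogonal to the rows in $T$ and to no other row. There is also a $\vz$ with $\idot{\vw_i,\vz}=\sgn c_i$ for $i\in T$, where $\sgn0=1$. Average the sum in (\ref{eq:support}) over the two regular inputs $\pm\vx_0+\kappa\vz$, with $\kappa>0$ small. The terms outside $T$ cancel, so
\[
\Gamma(\vv)\ge\sum_{i\in T}|c_i|\ge\frac{d-1}m\sum_i|c_i| .
\]

A standard Gaussian $k\times d$ matrix has least singular value at most $\sqrt k-\sqrt d-u$ with probability at most $2e^{-u^2/2}$ \citep{vershynin}. Take $k=\lceil0.999m\rceil$ and $u=0.19\sqrt m$, and recall that $m\ge2d$ for large $d$. There are at most $e^{0.008m}$ sets of $k$ rows. So with high probability, every $k$ rows of $\sqrt d\,\mW$ have least singular value above $0.1\sqrt m$.

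On this event, every unit $\vv$ has $|\idot{\vw_i,\vv}|>0.1/\sqrt d$ for at least $0.001m$ indices. With high probability, at most $0.0005m$ indices have $|a_i|<0.0005/\sqrt m$. Thus $\Gamma(\vv)\ge10^{-8}(d-1)/\sqrt{md}$ for all unit $\vv$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:wide}}\label{app:wide}
\begin{proof}
\emph{Step 1: reduction to one direction.} Condition on a matrix $\mW$ with $\norm\mW_2\le2\sqrt{m/d}$, an event of high probability. For unit $\vv$, $\Gamma(\vv)$ is the maximum of a Gaussian process in $\va$ with variance at most $4/d$. Its canonical metric is at most $2/\sqrt d$ times the $L^2$ distance between sign patterns, under the probability weights proportional to $\idot{\vw_i,\vv}^2$.

Homogeneous halfspaces have VC dimension $d$. The sign patterns therefore have covering numbers at most $(C/u)^{Cd}$ at scale $u$ in this $L^2$ distance, and Dudley's inequality bounds $\E[\Gamma(\vv)\mid\mW]$ by an absolute constant \citep[Chapter 8]{vershynin}. By Gaussian concentration and a $1/2$-net, with high probability the seminorm $\Gamma$ is $C_0$-Lipschitz, for an absolute constant $C_0$.

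Now condition instead on a vector $\va$ with $\norm\va=1+o(1)$ and $\sum_ia_i^4\le4/m$, again an event of high probability. By a union bound over an $\epsilon/C_0$-net, it suffices to prove the following. For all $\epsilon,D>0$, all large $d$, and each fixed unit $\vv$,
\begin{equation}\label{eq:tail}
\sP\big(\Gamma(\vv)<\sqrt\pi-6\epsilon\mid\va\big)\le e^{-Dd}.
\end{equation}

\emph{Step 2: a polynomial field.} Let $\zeta_\infty(q)=\frac2\pi\arcsin q$. The substitution $q=\sin z$ gives
\[
\int_0^1\sqrt{\zeta_\infty''(q)}\,dq=\sqrt{2/\pi}\int_0^{\pi/2}\sqrt{\tan z}\,dz=\sqrt\pi .
\]
The Taylor series of $\zeta_\infty$ has only odd powers, with positive coefficients. Choose a truncation $\zeta$ such that $\int_0^1\sqrt{\zeta''}\ge\sqrt\pi-\epsilon$ and $\theta:=1-\zeta(1)\le\epsilon^2/(2D+2)$. Put $n=d-1$, and let $H$ be the centered Gaussian polynomial on $\vv^\perp$ with covariance $\zeta(\idot{\vx,\vx'})/n$.

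We follow Subag's argument \citep{subag}. The field $H$ is a finite sum of Gaussian tensors. By a net argument, its first three derivatives have operator norm at most $M=M(\zeta,D)$ on the unit ball, except with probability $e^{-(D+1)n}$.

At a fixed $\vx$, the Hessian restricted to a hyperplane orthogonal to $\vx$ is $\zeta''(\norm\vx^2)^{1/2}$ times a GOE matrix with off-diagonal variance $1/n$. The empirical spectrum of this matrix leaves any fixed neighborhood of the semicircle law with probability $e^{-\Omega(n^2)}$ \citep{bag}. So, except with such probability, the two largest eigenvalues of the restricted Hessian are at least $2\zeta''(\norm\vx^2)^{1/2}-\epsilon$.

Take a union bound over a sufficiently fine net of size $e^{O(n)}$, and use the bound on the third derivative. A plane always contains a unit vector orthogonal to a given point. Hence every $\vx$ in the ball has a unit $\vu\perp\vx$ with
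\[
\vu^\top\nabla^2H(\vx)\,\vu\ge2\zeta''(\norm\vx^2)^{1/2}-2\epsilon .
\]
Start at the origin and take $N$ steps $\vx\mapsto\vx\pm\vu/\sqrt N$, choosing each sign to make the gradient term nonnegative. The path ends on the unit sphere. For a large constant $N$, Taylor's formula shows that the final value of $H$ is at least
\[
\frac1N\sum_{j=0}^{N-1}\sqrt{\zeta''(j/N)}-\epsilon-\frac{M}{\sqrt N}\ \ge\ \sqrt\pi-3\epsilon .
\]

Let $\mathcal C$ be a maximal $(\epsilon/M)$-separated subset of the unit sphere of $\vv^\perp$. Put $\tilde\Psi=\sqrt n\,H+\sqrt\theta\,g_0$, where $g_0$ is an independent standard normal variable. By the choice of $\theta$,
\begin{equation}\label{eq:comparison}
\sP\Big(\max_{\mathcal C}\tilde\Psi<(\sqrt\pi-5\epsilon)\sqrt n\Big)\le3e^{-(D+1)n}.
\end{equation}

\emph{Step 3: comparison with the network.} The points of $\mathcal C$ are almost surely regular. Given the projections of the $\vw_i$ on $\vv^\perp$, the process
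\[
\Psi(\vx)=\frac{\sqrt d}{\norm\va}\sum_ia_i\idot{\vw_i,\vv}\sgn\idot{\vw_i,\vx},\qquad\vx\in\mathcal C,
\]
is centered Gaussian with unit variance. Its covariance is $\norm\va^{-2}\sum_ia_i^2\sgn\idot{\vw_i,\vx}\sgn\idot{\vw_i,\vx'}$, which has mean $\zeta_\infty(\idot{\vx,\vx'})$.

The function $\zeta_\infty-\zeta$ is strictly increasing and equals $\theta$ at $1$. So for distinct points of $\mathcal C$, this mean is smaller than $\zeta(\idot{\vx,\vx'})+\theta$ by a positive constant that does not depend on $d$. By Hoeffding's inequality, all covariances of $\Psi$ are at most those of $\tilde\Psi$, except with probability $e^{O(d)-\Omega(m)}$. This is at most $e^{-(D+1)n}$ for large $d$, because $m/d\to\infty$.

The two processes have equal variances, so Slepian's inequality transfers (\ref{eq:comparison}) to $\Psi$. Since $\Gamma(\vv)\ge\norm\va\,d^{-1/2}\max_{\mathcal C}\Psi$, we obtain (\ref{eq:tail}).
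\end{proof}

\end{document}
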